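# Tree-type diagrams, hubs and cumulants of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $k$, the $k$-th cumulant of the number of $q$-step walks on the Erdős–Rényi graph $G(n,c/n)$, $1\ll c\ll n$, is asymptotically determined by the number of tree-type diagrams assembled from $k$ chains. For every fixed $q\ge2$, we find how far this formula extends to growing $k$. If $c^2/n$ stays away from one explicit constant, it holds uniformly for $k\le k_n$ if and only if $k_n=o(\min(c,n/c))$. For $c=O(\sqrt n)$ and $k\sim\kappa c$, we prove that there is a first-order transition at an explicit value $\kappa_q$. Below $\kappa_q$ the formula is correct up to a bounded factor, which we compute. Above $\kappa_q$ it is too small by an exponential factor, whose rate we compute. The lower bound comes from diagrams with one vertex of degree of order $c$.

*Key words:* Prüfer code, cumulants, random graphs, condensation. *MSC:* 05A16, 05C80, 60B20.

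## 1. Random graphs, walks and cumulants of growing order

Let $a_{ij}$, $1\le i<j\le n$, be independent Bernoulli variables with mean $p=c/n$. Put $a_{ji}=a_{ij}$ and $a_{ii}=0$. For a fixed integer $q\ge 2$, the number of $q$-step walks on the corresponding random graph is

$$Y=\sum_{i_0,\dots,i_q=1}^n a_{i_0i_1}a_{i_1i_2}\cdots a_{i_{q-1}i_q}.\tag{1}$$

In paper [6], Khorunzhiy proved that for fixed $k$ and $1\ll c\ll n$,

$$\mathrm{Cum}_k(Y)=n\,c^{N}\,T_k\,(1+o(1)),\qquad N=(q-1)k+1.\tag{2}$$

Here $T_k$ counts the tree-type diagrams assembled from $k$ oriented chains of $q$ edges, with two orientations allowed at each gluing. In paper [7], he used a Prüfer code to show that

$$T_k=2^{k-1}q^kN^{k-2}.\tag{3}$$

The series $\sum_k T_kg^k/k!$ has a positive radius of convergence. It is therefore natural to ask how many terms of the true cumulant expansion it describes, that is, to study

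$$R=\frac{\mathrm{Cum}_k(Y)}{n\,c^N\,T_k}\tag{4}$$

when $k$ grows with $n$.

The cumulant asymptotics of [6, 7], and their extension [8] to distance-dependent edge probabilities, concern fixed $k$. Dependency graphs give upper bounds for cumulants of subgraph counts of all orders [2, 3], but not their asymptotics for growing $k$. The closest phenomenon known to us occurs in the Kac–Ising model, where Friedli and Pfister [4] showed that the derivatives of the pressure obey mean-field bounds at low orders and violate them at high orders. For walks, we locate the corresponding crossover exactly.

To state the result, put

$$\alpha=(q-1)e^{-1/(q-1)},\qquad \beta=(q-1)\big(e^{1/(q-1)}-1\big).\tag{5}$$

For $0<t\le1$, let $u=u(t)>1$ solve $\log u=(t/q)(u-1)$, and define

$$S(t)=e^{t/(q-1)}\Big(\frac{u+1}{2}\log u-u+1\Big),\qquad I(t)=t-1-\log t,\tag{6}$$

$$\Phi(\kappa)=\max_{0<t\le1}\big(\kappa I(t)-S(t)\big),\qquad \kappa_q=\min_{0<t<1}\frac{S(t)}{I(t)}.\tag{7}$$

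The function $\Phi(\kappa)$ has the sign of $\kappa-\kappa_q$ (see the Appendix). Numerically, $\kappa_2\approx32.9$ and $\kappa_3\approx69.7$.

**Theorem 1.** *Let $q\ge2$ be fixed. Suppose that $c\to\infty$, $p=c/n\to0$, $k/c\to\kappa\in[0,\infty)$ and $kp\to\lambda\in[0,\infty)$.*

*(a) If $\kappa<\kappa_q$, then $R\to\exp(\alpha\kappa-\beta\lambda)$.*

*(b) If $\kappa>\kappa_q$, then $R=\exp\big(c\,\Phi(\kappa)+o(c)\big)$, where $\Phi(\kappa)>0$.*

We say that (2) *holds up to order* $k_n$ if $\max_{k\le k_n}|R-1|\to0$.

**Corollary.** *Let $q\ge2$ be fixed and $1\ll c\ll n$.*

*(i) If $\alpha/\beta$ is not a limit point of $c^2/n$, then (2) holds up to order $k_n$ if and only if $k_n=o(\min(c,n/c))$.*

*(ii) If $c^2/n\to\alpha/\beta$, then (2) holds up to order $\kappa c$ for every $0<\kappa<\kappa_q$ and for no $\kappa>\kappa_q$.*

*Remark.* When $\kappa>0$, the assumption $\lambda<\infty$ requires $c=O(\sqrt n)$. Theorem 3 below removes this restriction from (b), but only for $|R|$ and for most values of $n$. We do not treat the critical point $\kappa=\kappa_q$.

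In Section 2 we reduce the cumulant to a positive sum over diagrams drawn on trees. Section 3 treats the diagrams that are close to tree-type ones. In Section 4 we construct the diagrams that give the lower bound in (b) and show that no others do better. Theorem 1 is proved in Section 5, and Section 6 deals with denser graphs.

## 2. Reduction to diagrams drawn on trees

Throughout, $k\le Kc$ for a constant $K$, and $c$ is sufficiently large. The letter $C$ denotes constants that depend only on $q$ and $K$.

### 2.1. Diagrams and their weights

Take $k$ labelled chains, each with $q$ oriented edges, which we call *slots*. A *diagram* $D$ is a partition of the $qk$ slots into classes, together with a relative orientation of the slots in each class. Gluing the slots of each class gives a multigraph $G(D)$ whose edges are the classes. Vertices are identified only when the gluing forces it. The *multiplicity* $m(f)$ of an edge $f$ is its number of slots, and $f$ is *simple* if $m(f)=1$.

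In the *chain graph* of $D$, two chains are adjacent if they share an edge. This graph is connected exactly when $G(D)$ is, and we then call $D$ connected. If a connected diagram has $M$ edges and $\nu$ vertices, put

$$\ell(D)=N-M\ge0,\qquad \gamma(D)=M-\nu+1,\qquad w(D)=c^{-\ell}n^{-\gamma}.$$

We call $\ell$ the *excess*, as is done for closed walks on trees in [5]. The tree-type diagrams are those of excess zero. By (3),

$$T_k/k!\asymp k^{-5/2}g_*^{-k},\qquad g_*=\frac1{2eq(q-1)}.\tag{8}$$

Let $W_k=\frac1{k!}\sum_D w(D)$, where the sum runs over connected diagrams. Let $\mathbf P_n$ be the probability measure proportional to $w$, with expectation $\mathbf E_n$. These definitions make sense for real $n\in[1,\infty]$. The measure $\mathbf P_\infty$ is $\mathbf P_n$ conditioned on $G(D)$ being a tree.

The Leonov–Shiryaev formula [9] writes a joint cumulant of products as a sum over the partitions of all the factors that connect the products. Each partition contributes the product of the joint cumulants of its classes. In our case a class contributes zero unless all its factors are the same variable $a_{ij}$, $i\neq j$. Hence

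$$\mathrm{Cum}_k(Y)=\sum_{D\text{ connected}}\chi_D(n)\prod_fV_{m(f)},\qquad V_m=\sum_{j=1}^m(-1)^{j-1}(j-1)!\left\{{m\atop j}\right\}p^j.$$

Here $\chi_D$ is the chromatic polynomial of $G(D)$ and $V_m$ is the $m$-th Bernoulli cumulant. The coefficient of $p^j$ in $V_m$ is at most $j^m$ in modulus. Since $n^\nu p^M=nc^Nw(D)$,

$$R=\frac{k!\,W_k}{T_k}\ \mathbf E_n\Big[\frac{\chi_D(n)}{n^\nu}\prod_f\frac{V_{m(f)}}p\Big].\tag{9}$$

Several operations below add $m$ distinguishable chains to a diagram. We always label the result in all $(k+m)!/k!$ ways that preserve the order of the old labels. An invertible operation then compares sums normalized by $1/k!$ with sums normalized by $1/(k+m)!$.

### 2.2. Edge multiplicities

**Lemma 1.** *For $2\le k\le Kc$ and $n\in[1,\infty]$, we have $W_k\le CW_{k-1}$.*

*Proof.* To add a chain to a connected diagram, glue one of its slots to an existing edge and then place its other slots one by one, moving outwards. A slot that becomes a new edge leaves the weight unchanged. A slot glued to an existing edge increases $\ell$ by one and does not decrease $\gamma$. So each of these $q-1$ slots contributes a total factor of at most $1+2qk/c\le 1+2qK$.

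Let $\rho(D)\ge1$ be the number of chains whose removal leaves $D$ connected. The preceding observation gives

$$\frac1{k!}\sum_D\rho(D)w(D)\le Ck\,W_{k-1}.$$

This settles bounded $k$. For large $k$ it suffices to find $\eta>0$ such that the diagrams with $\rho\le\eta k$ carry at most half of $W_k$.

Consider the chain graph of such a diagram. In the incidence tree of its vertices and blocks, the leaves are the $\rho$ non-cut vertices. Hence $\sum_B(|B|-2)\le\rho$, where the sum runs over blocks. It follows that at most $3\eta k$ chains lie on cycles of the chain graph.

Also, any spanning tree of the chain graph has at most $\eta k$ leaves. A tree with $j+2$ leaves has a Prüfer word in which exactly $j$ positions repeat an earlier letter, so there are at most $k!\,(k^j/j!)^2$ such trees.

Fix the spanning tree and the set of chains lying on cycles, and add the chains along the tree. Each chain is first glued to its parent, in at most $2q^2$ ways. A chain on no cycle meets no other earlier chain, so each of its remaining slots contributes at most $1+4q/c$. The diagrams with $\rho\le\eta k$ therefore contribute at most

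$$e^{\psi(\eta)k}\big(2q^2(1+4q/c)^q\big)^k$$

to $W_k$, where $\psi(\eta)\to0$ as $\eta\to0$. We have $W_k\ge T_k/k!$ and $q<e(q-1)$, so (8) completes the proof. □

**Lemma 2.** *Let $k\le Kc$ and $n\in[1,\infty]$. Under $\mathbf P_n$, the expected number of ordered $r$-tuples of distinct edges with multiplicities $m_1,\dots,m_r$ is at most $\prod_i\big(kC^{m_i}/m_i!\big)$. Moreover, $\mathbf P_n(\gamma>0)\le Ck/n$.*

*Proof.* Define $h_k$ in the same way as $W_k$, but for diagrams rooted at a simple edge. Then $h_k\le qkW_k$.

Given two rooted diagrams, glue together their roots and the first slot of a new chain, all with the same orientation. Take the second slot of the new chain as the root. The weights multiply, and the result determines the two diagrams up to order. Thus $(h*h)_k\le2h_{k+1}$, and by induction

$$(h^{*j})_k\le2^{j-1}h_{k+j-1}.\tag{10}$$

Now take a connected $D$ with edges $f_1,\dots,f_r$ of the given multiplicities, and order the slots within each $f_i$. Put $m=\sum m_i\le qk$. A chain containing $i$ of these $m$ slots is divided by them into $i+1$ segments, possibly empty. Replace it by $i+1$ chains, one for each segment. In each copy, the slots of its segment stay glued as in $D$, and all other slots are simple edges.

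Each of the $m$ removed slots separates two segments. Mark its position in the two corresponding copies. We obtain a diagram $D^*$ with $k+m$ chains and an ordered list of $2m$ marked simple edges. These determine $D$, the edges $f_i$ and the orders of their slots, up to at most $2^m$ choices of orientations.

Let $D^*$ have $j$ components, with total excess $\ell^*$ and total cycle rank $\gamma^*$. Since $D^*$ has $M-r+(q+1)m$ edges,

$$\ell-\ell^*=2m+1-r-j.$$

Each mark joins a component of $D^*$ to one of the $f_i$. The resulting bipartite multigraph has $r+j$ vertices and $2m$ edges, and it is connected because $D$ is. So every component has a mark, and $\ell-\ell^*\ge0$.

Up to isolated vertices, $G(D^*)$ is obtained from $G(D)$ by deleting the $f_i$, splitting vertices, and adding pendant or isolated paths. Hence $\gamma^*\le\gamma$, with strict inequality if $f_1$ lies on a cycle.

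Root each component at its first mark. There are at most $4^m$ choices for the places of the roots in the list, and at most $q(k+m)$ choices for each other mark. If $E$ is the expectation in the statement, then

$$W_kE\prod_i m_i!\le8^m\sum_{j=1}^{2m+1-r}\Big(\frac Kk\Big)^{2m+1-r-j}\big(q(k+m)\big)^{2m-j}(h^{*j})_{k+m}.$$

By (10) and Lemma 1, applied with $(3q+1)K$ in place of $K$, we have $(h^{*j})_{k+m}\le C^mkW_k$. The right-hand side is therefore at most $C^mk^rW_k$, which is the first claim.

If $r=1$ and $f_1$ is required to lie on a cycle, the bound gains a factor $1/n$. Summing over $m_1$ gives the second claim. □

Expanding the product, we see that for any numbers $\delta_m\ge0$,

$$\mathbf E_n\prod_f(1+\delta_{m(f)})\le\exp\Big(k\sum_{m\ge1}\delta_m\frac{C^m}{m!}\Big).\tag{11}$$

### 2.3. The effect of finite $n$

Let $T_{k,\ell}$ be the number of connected diagrams of excess $\ell$ whose graph is a tree. Put

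$$R_\infty=\sum_{\ell\ge0}\frac{T_{k,\ell}}{T_k}\,c^{-\ell},\qquad Z(D)=\sum_f\big(2^{m(f)-1}-1\big).$$

By Lemma 2, $\mathbf E_\infty Z\le Ck$.

**Lemma 3.** *If $k\le Kc$, $p$ is sufficiently small and $kp^2\le1$, then*

$$R=R_\infty\big(\mathbf E_\infty e^{-pZ}+O(p+kp^2)\big).$$

*Proof.* We have

$$\delta_m:=\big|V_m/p-e^{-(2^{m-1}-1)p}\big|\le4^mp^2+\sum_{j\ge3}j^mp^{j-1}.$$

Therefore

$$\sum_m\delta_m\frac{C^m}{m!}\le e^{4C}p^2+\sum_{j\ge3}e^{Cj}p^{j-1}=O(p^2).$$

The product in (9) differs from $e^{-pZ}$ by at most $\prod_f(1+\delta_{m(f)})-1$. By (11), this has mean $O(kp^2)$.

The factor $\chi_D(n)n^{-\nu}$ lies in $[0,1]$, and on trees it equals $(1-1/n)^M=1-O(p)$. Finally, $\mathbf P_n(\gamma>0)=O(k/n)=O(p)$ and $R_\infty=\mathbf P_n(\gamma=0)\,k!\,W_k/T_k$. Substitution into (9) gives the result. □

## 3. Diagrams of small excess

In Sections 3–5, the graph of every diagram is a tree. A *link* is a pair of consecutive slots of a chain, and it sits at a vertex of the tree. For a vertex $v$, let $\Gamma_v$ be the multigraph whose nodes are the edges at $v$ and whose edges are the links at $v$. A chain that turns back at $v$ gives a loop of $\Gamma_v$.

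Each $\Gamma_v$ is connected, because vertices are identified only through gluings. The cycle ranks of the $\Gamma_v$ therefore add up to

$$(q-1)k-2M+(M+1)=\ell.$$

### 3.1. Cutting of diagrams

Let $\langle\cdot\rangle_k$ denote the uniform average over tree-type diagrams with $k$ chains. Put $X=\sum_v\deg(v)^2$ and $\Delta=\max_v\deg(v)$.

**Lemma 4.** *There is $\delta>0$ such that, for all $k,j\ge1$ and $x>0$,*

$$\langle X^j\rangle_k\le(Ck)^j+(Cj)^{2j},\qquad\langle\mathbf 1_{\Delta\ge x}\rangle_k\le Ck^3e^{-\delta x}.$$

*Proof.* Start with one oriented edge. Let every edge independently receive a Poisson number of new chains, with mean $1/(q-1)$. Each chain is glued by a uniformly chosen slot with a uniformly chosen orientation. Label the chains at random.

Every tree-type diagram with $k$ chains and a distinguished oriented edge appears with probability $e^{-N/(q-1)}(2q(q-1))^{-k}/k!$. So the process conditioned to have $k$ chains is uniform. By (8), the conditioning event has probability of order $k^{-3/2}$.

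Colour the vertices properly with two colours, and fix one colour. Generate the process by taking the vertices of this colour in order of creation. For each of them, generate the offspring of all its edges, including the edges at this vertex that appear meanwhile.

Every edge has exactly one end of the fixed colour. So each vertex starts with at most two edges, whose offspring have not yet been examined. Each edge at the vertex produces a Poisson$(1/q)$ number of further edges there. The successive degrees are thus dominated by independent copies $\zeta_i$ of the total progeny $\zeta$ of a subcritical Poisson branching process with two ancestors. Choose $\delta$ with $\mathbb E\,\zeta^2e^{\delta\zeta}<\infty$. A union bound gives the estimate for $\Delta$.

Truncation at $\sqrt x$ and the exponential Chebyshev inequality with parameter $\delta/\sqrt x$ give

$$\mathbb P\Big(\sum_{i\le N}\zeta_i^2\ge x\Big)\le CNe^{-\delta\sqrt x}+e^{-\delta\sqrt x}\big(1+C/\sqrt x\big)^N.$$

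Add the two colours and divide by the probability of the conditioning event. We get $\langle\mathbf 1_{X\ge x}\rangle_k\le Ce^{-\delta'\sqrt x}$ for $x\ge C'k$, with suitable $C',\delta'>0$. Integration gives the moment bound. □

Given $D$ of excess $\ell$, choose a spanning tree in each $\Gamma_v$ and cut the chains at the $\ell$ remaining links. Complete each segment to a full chain by simple edges, as in Lemma 2. This only adds pendant paths, with $q\ell$ edges in total. The result $D^*$ is therefore a tree-type diagram with $k+\ell$ chains, and $Z(D^*)=Z(D)$.

Each cut link gives an ordered pair of links of $D^*$ at a common vertex. The diagram $D^*$ and the set of these $\ell$ pairs determine $D$. There are at most $X(D^*)$ possible pairs. By (8), for every set $\mathcal A$ of tree-type diagrams,

$$\#\{D:\ D^*\in\mathcal A\}\le T_k\,\frac{C^\ell}{\ell!}\,\langle X^\ell\mathbf 1_{\mathcal A}\rangle_{k+\ell}.\tag{12}$$

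Since $k+\ell\le qk$, Lemma 4 yields

$$\frac{T_{k,\ell}}{T_k}\le\frac{(Ck)^\ell}{\ell!}+(C\ell)^\ell,\qquad\ell\ge1.\tag{13}$$

### 3.2. Diagrams assembled from wheels

We use two consequences of the Prüfer code of [7]. The first is Theorem 3 of that paper and the remark following it, with orientations included. If $j$ labelled elements have $Q_1,\dots,Q_j$ edges, then the number of ways to glue them into a connected diagram with the maximal number $Q=\sum Q_i-j+1$ of edges is

$$2^{j-1}Q^{j-2}\prod_iQ_i.\tag{14}$$

The second comes from Section 3 of [7]. In a uniform tree-type diagram, the multiset of numbers $m(f)-1$ is distributed as the occupancy numbers of $k-1$ balls thrown into $N$ boxes.

**Lemma 5.** *Let $\ell$ be fixed and $k\to\infty$. Then $T_{k,\ell}/T_k\sim(\alpha k)^\ell/\ell!$. For a uniform diagram counted by $T_{k,\ell}$, we have $Z/k\to\beta$ in probability.*

*Proof.* Choose a link in each of $r$ chains and arrange these links in a cycle. Glue a slot of each link to a slot of the next, using each of the $2r$ slots once, so that all the links sit at one vertex. We call the result a *wheel*. For $r=1$ it is a chain that turns back once. There are $2^{r-1}(r-1)!\,(q-1)^r$ wheels on $r$ labelled chains, and each has $(q-1)r$ edges.

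Assemble $\ell$ wheels and the remaining single chains as in (14). The result is a tree of excess $\ell$. Its graphs $\Gamma_v$ contain $\ell$ link-disjoint cycles, and hence no other cycles. So the diagram determines its wheels. By (14), the number of these diagrams divided by $T_k$ equals

$$\frac{((q-1)(N-\ell))^\ell}{\ell!}\Big(1-\frac\ell N\Big)^{k-2}\sum_{r_1,\dots,r_\ell\ge1}(k)_r\Big(\frac{q-1}{q(N-\ell)}\Big)^r,$$

where $r=\sum r_i$ and $(k)_r$ is the falling factorial. The summand tends to $q^{-r}$, and it is at most $(2/3)^r$ for large $k$. So the sum tends to $(q-1)^{-\ell}$, and the whole expression is asymptotic to $(\alpha k)^\ell/\ell!$.

To bound the other diagrams, first suppose that two cut links are at distance at most $q$. Given $D^*$, there are then at most $CX^{\ell-1}\Delta^{q+2}$ choices for the set of pairs. By Lemma 4 and the Cauchy–Schwarz inequality, there are $o(k^\ell T_k)$ such diagrams.

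In every remaining diagram, $\ell$ vertices carry one cycle each, and no chain visits two of them. No chain visits one of them twice either, since it would turn back and create a loop at a nearby vertex. So all links of these cycles belong to different chains, and $D$ is obtained by gluing $\ell$ wheels and single chains. It has $N-\ell$ edges, which is the maximal number. It has therefore already been counted.

For $\ell=0$, the occupancy description gives

$$\langle Z\rangle_k=N\big((1+1/N)^{k-1}-1\big)\sim\beta k.$$

Different boxes give negatively correlated terms, because $1+2/N\le(1+1/N)^2$. So the variance is at most $N(1+3/N)^{k-1}=O(k)$. For $\ell\ge1$, apply (12) and the Cauchy–Schwarz inequality with $\mathcal A=\{|Z-\beta k|>\varepsilon k\}$. □

## 4. Diagrams with hubs

For $0<t\le1$, put

$$\tau=t/q,\qquad s=\log u=\tau(u-1),\qquad H=e^{t/(q-1)},\qquad g=\frac{te^{-t}}{2q(q-1)}=g_*e^{-I(t)}.$$

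Then

$$2(q-1)gH^{q-1}=\tau,\qquad 2qgH^{q-1}=\log H,\qquad S=H(u-1)\Big(\frac s2-1+\tau\Big).\tag{15}$$

### 4.1. Construction of diagrams

Let $\mathrm{Con}(d,m)$ be the number of connected simple graphs with $d$ labelled vertices and $m$ edges. We need the following weak form of the theorem of Bender, Canfield and McKay [1]. Suppose that $d\to\infty$ and $m/d\to x\in(1,\infty)$, and let $y\in(0,1)$ solve $2xy=\log\frac{1+y}{1-y}$. Then

$$\mathrm{Con}(d,m)=\binom{d(d-1)/2}{m}\Big(\frac{2e^{-x}y^{1-x}}{\sqrt{1-y^2}}\Big)^de^{o(d)}.\tag{16}$$

**Proposition 1.** *If $c\to\infty$ and $k/c\to\kappa\in(\kappa_q,\infty)$, then $R_\infty\ge\exp(c\,\Phi(\kappa)-o(c))$.*

*Proof.* Take a star with $d$ edges. Pass $m\ge d$ chains through its centre $v$, each with one of its $q-1$ links at $v$, so that $\Gamma_v$ is a connected simple graph. Leave their other slots simple. On $m$ labelled chains there are

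$$(2(q-1))^m\,m!\,\mathrm{Con}(d,m)/d!$$

such elements, which we call cores.

Attach the other $j=k-m$ chains along a tree rooted at the core. Each is glued by one slot to an edge of the core or to one of the $q-1$ new edges of its parent chain. We require that a chain glued to an edge of the star has one of its ends at $v$.

A chain can then be attached to a given parent chain in $2q(q-1)$ ways. It can be attached to the core in $2d+2q(q-2)m=2q(q-1)\mu$ ways, where

$$\mu=\frac d{q(q-1)}+\frac{q-2}{q-1}\,m.$$

The Prüfer code gives $(2q(q-1))^j\mu(\mu+j)^{j-1}$ ways to attach all $j$ chains.

The resulting diagrams have excess $m-d+1$. They are all different: $v$ is the only vertex with a cycle in $\Gamma_v$, and the core consists of the chains with a link at $v$. Therefore

$$\frac{g^kT_k}{k!}R_\infty\ge\frac{c^{d-1}}{d!}\Big(\frac{2(q-1)g}{c}\Big)^m\mathrm{Con}(d,m)\cdot\frac{(te^{-t})^j\mu(\mu+j)^{j-1}}{j!}.\tag{17}$$

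Let $t$ be a maximizer in the definition of $\Phi(\kappa)$. Since $\Phi(\kappa)>0$, we have $t<1$. Choose

$$d=\lfloor cH(u-1)\rfloor,\qquad m=\lfloor cH(u+1)s/2\rfloor,$$

so that $m-d=cS+O(1)$. By formula (22) of the Appendix, the condition $\kappa I'(t)=S'(t)$ reads

$$\kappa(1-t)=\tfrac12H(u-1)s-\frac{tS}{q-1}.$$

Multiplying by $c$, we obtain

$$k(1-t)=m-\tau d-\frac{t(m-d)}{q-1}+o(c)=m(1-t)+\mu t+o(c).$$

Hence $j$ is positive and of order $c$, and $j\sim t(\mu+j)$. By Stirling's formula, the last factor of (17) equals

$$e^{\mu t+o(c)}=(He^{-\tau})^dH^{(q-2)m}e^{o(c)}.$$

In (16) we have $y=(u-1)/(u+1)$ and $d^2/(2my)\sim cH/\tau$. This gives

$$\mathrm{Con}(d,m)=\Big(\frac{cH}\tau\Big)^m\Big(\frac{u-1}{\sqrt u}\Big)^de^{o(c)}.$$

By (15), the $m$-th powers in (17) cancel. What remains is

$$\Big(\frac{cHe^{1-\tau}}d\cdot\frac{u-1}{\sqrt u}\Big)^de^{o(c)}=e^{-d(s/2-1+\tau)+o(c)}=e^{-cS+o(c)}.$$

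Finally, (8) gives $g^kT_k/k!=e^{-kI(t)+o(c)}$, and the proposition follows. □

### 4.2. Coding of diagrams

We now show that this construction is optimal on the exponential scale. We encode a diagram by an exploration in which cycles are counted through the number of open edges. The same idea underlies Spencer's formula for the number of connected graphs [11].

Call a diagram *light* if all its multiplicities are at most $\sqrt c$. Let $U_\ell$ be the contribution of the light diagrams of excess $\ell$ to $R_\infty$.

**Proposition 2.** *Let $c\to\infty$ and $k/c\to\kappa\in[0,\infty)$. Uniformly in $\ell$,*

$$U_\ell\le e^{o(c)}\cdot\begin{cases}e^{-\ell},&\ell\le cS(1),\\ \max\big(e^{-\ell},e^{c\Phi(\kappa)}\big),&\ell>cS(1).\end{cases}$$

*Proof.* **1) The exploration.** Root the tree at the initial vertex of chain 1. At the start, the edge of its first slot is known and open, and no chain is revealed.

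The vertices take turns in the order in which they become known, beginning with the root. The turn of $v$ consists of steps and lasts as long as there is an open edge at $v$. In one step we do the following:

- take the oldest open edge $f$ at $v$;
- reveal all unrevealed chains through $f$, in the order of their labels;
- declare the new edges of each chain known and open as they appear;
- close $f$.

Since the diagram is connected, all chains are revealed and there are $M$ steps.

The known edges form a subtree containing the root, and an unrevealed chain contains no closed edge. So no chain revealed after the turn of $v$ visits $v$, and the chains revealed during this turn stay in the subtree below $v$. Consequently, a chain that visits a vertex $v'$ and is revealed before the turn of $v'$ uses the edge from $v'$ to its parent. In a light diagram, at most $2q\sqrt c$ edges at a vertex are therefore known before its turn.

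To describe a revealed chain, give the position and orientation of its first slot on $f$, and then move outwards along the chain. Each further slot starts at a known vertex. It is either a new edge leading to a new vertex, or a specified open edge at the starting vertex. We call the second case a *repeat* at that vertex. There are exactly $\ell$ repeats.

The *code* of the diagram lists these descriptions step by step. It determines the diagram up to labels. If $r$ denotes the number of chains revealed in a step, then

$$\frac{\#\{\text{diagrams with a given code}\}}{k!}\le\prod_{\text{steps}}\frac1{r!}.\tag{18}$$

**2) Weights of descriptions.** Fix $\varepsilon\in(0,1)$. Let $d_v$ be the number of steps in the turn of $v$, and call $v$ a *hub* if $d_v\ge\varepsilon c$. There are $O(1/\varepsilon)$ hubs. Let $L_v$ be the number of repeats at a hub $v$ during its own turn, and put $L=\sum L_v\le\ell$.

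Fix the ranks of the hubs in the order of turns, their values $d_v$, and $L$. There are $e^{o(c)}$ choices. From now on we consider only codes of light diagrams of excess $\ell$ with these data. Let $t$ lie in a fixed compact subset of $(0,1]$; all estimates below are uniform in $t$.

For a hub $v$ and $1\le i\le d_v$, put

$$x_v=\frac{H(u-1)}{d_v},\qquad\sigma_i=s\Big(1-\frac i{d_v}\Big).$$

Give a description the product of the following factors:

- $g$ for the chain itself;
- $He^{\sigma_i}$ for a new edge at a hub in the $i$-th step of its turn, and $H$ for any other new edge;
- $x_v$ for a repeat at a hub $v$ during its turn, and $e/c$ for any other repeat.

We bound the total weight of the possible descriptions of the next chain during the turn of $v$. There are at most $d_v$ open edges at $v$ and at most $2q\sqrt c$ at any other vertex. So the descriptions with a repeat at a vertex other than $v$ have total weight $O(c^{-1/2})$.

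In all other descriptions, the chain visits $v$ once. Two of the $2q$ choices of position and orientation put an end of the chain at $v$, and together they contribute $2gH^{q-1}$. Each of the other $2(q-1)$ choices leaves one slot to be placed at $v$, together with $q-2$ new edges elsewhere.

If $v$ is a hub, let $b_i$ be the number of open edges at $v$ when its $i$-th step begins. During this step at most $b_i+q\sqrt c$ repeats at $v$ are available. By (15), for large $c$ the total weight is at most

$$\Lambda=\log H+2\varepsilon+\begin{cases}\tau(e^{\sigma_i}-1)+sb_i/d_v,&\text{in step } i \text{ of a hub } v,\\0,&\text{otherwise.}\end{cases}\tag{19}$$

**3) A random code.** The number $\Lambda$ is known at the beginning of each step. Generate a code by drawing $r$ from the Poisson law with mean $\Lambda$ at every step. Then draw $r$ successive descriptions, each with probability equal to its weight divided by $\Lambda$. With the remaining probability, or if no admissible continuation exists, abandon the construction.

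A given code has $M-1$ new edges and $M$ steps. It therefore appears with probability

$$\frac{g^kc^{-\ell}}{\prod r!}\cdot\frac{e^{\ell-L-2\varepsilon M}}{H}\prod_{\text{hubs }v}(cx_v)^{L_v}e^{E_v},\tag{20}$$

where

$$E_v=\sum_{i=1}^{d_v}\Big(\sigma_i\xi_i-\tau(e^{\sigma_i}-1)-\frac{sb_i}{d_v}\Big)$$

and $\xi_i$ is the number of new edges at $v$ in its $i$-th step. Since $b_{i+1}=b_i+\xi_i-1$,

$$\frac s{d_v}\sum_ib_i=sb_1+\sum_i\sigma_i(\xi_i-1).$$

So the numbers $\xi_i$ cancel from $E_v$. Using $b_1=O(\sqrt c)$ and replacing a Riemann sum by its integral, we get

$$E_v=\sum_i\big(\sigma_i-\tau(e^{\sigma_i}-1)\big)-sb_1=d_v\Big(\frac s2-1+\tau\Big)+O(\sqrt c)=\frac S{x_v}+O(\sqrt c).$$

For every $x>0$,

$$(cx)^{L_v}e^{S/x}\ge(ecS/L_v)^{L_v}\ge(ecS/L)^{L_v},$$

where a power with exponent zero equals 1. The probabilities (20) sum to at most one. By (18) and (8), the contribution of a given $L$ to $U_\ell$ is therefore at most

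$$\exp\big(kI(t)-\ell+2\varepsilon N+o(c)\big)\Big(\frac L{cS(t)}\Big)^L.\tag{21}$$

**4) The choice of $t$.** If $L\le cS(1)$, take $t=1$. Then (21) is at most $\exp(-\ell+2\varepsilon N+o(c))$. This is the only case that occurs when $\ell\le cS(1)$.

If $L>cS(1)$, choose $t$ with $S(t)=L/c$. Such a $t$ exists and lies in a fixed compact subset of $(0,1]$, because $L=O(c)$ and $S(t)\to\infty$ as $t\to0$. Since $\ell\ge L=cS(t)$, the bound (21) is at most $\exp(c\Phi(\kappa)+2\varepsilon N+o(c))$.

It remains to sum over $L$ and let $\varepsilon\to0$. □

## 5. The transition to diagrams with hubs

**Theorem 2.** *Let $q\ge2$ be fixed, $c\to\infty$ and $k/c\to\kappa\in[0,\infty)$.*

*(a) If $\kappa<\kappa_q$, then $R_\infty\to e^{\alpha\kappa}$. Under $\mathbf P_\infty$, the excess converges in law to a Poisson variable with mean $\alpha\kappa$.*

*(b) If $\kappa>\kappa_q$, then $R_\infty=\exp(c\,\Phi(\kappa)+o(c))$ and $\mathbf P_\infty(\ell>cS(1))\to1$.*

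Thus the typical excess jumps from order one to order $c$ at $\kappa_q$.

*Proof.* By Lemma 2, the diagrams that are not light carry a fraction at most $k\sum_{m>\sqrt c}C^m/m!=o(1)$ of $R_\infty$. Part (b) now follows from Propositions 1 and 2.

Let $\kappa<\kappa_q$. Choose $\delta>0$ so small that (13) gives

$$c^{-\ell}\,T_{k,\ell}/T_k\le(CK)^\ell/\ell!+2^{-\ell}\qquad\text{for }\ell\le\delta c.$$

For fixed $\ell$, the left-hand side tends to $(\alpha\kappa)^\ell/\ell!$. This follows from Lemma 5 if $\kappa>0$ and from (13) if $\kappa=0$. By dominated convergence, the terms with $\ell\le\delta c$ sum to $e^{\alpha\kappa}+o(1)$.

Since $\Phi(\kappa)<0$, Proposition 2 gives $\sum_{\ell>\delta c}U_\ell\to0$. This proves (a). □

*Proof of Theorem 1.* We have $kp^2\to0$, so Lemma 3 gives

$$R=R_\infty\big(\mathbf E_\infty e^{-pZ}+o(1)\big).$$

By Jensen's inequality, $e^{-Ckp}\le\mathbf E_\infty e^{-pZ}\le1$. Since $kp$ is bounded, Theorem 2(b) implies (b).

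For (a) it is enough to show that $pZ\to\beta\lambda$ in probability. If $\lambda=0$, this follows from $\mathbf E_\infty Z\le Ck$. If $\lambda>0$, then $k\to\infty$. The excess is tight by Theorem 2(a), and given its excess the diagram is uniform. So Lemma 5 applies. □

*Proof of the Corollary.* Sufficiency in (i) is the case $\kappa=\lambda=0$ of Theorem 1.

For necessity, pass to a subsequence along which $k_n\ge\varepsilon\min(c,n/c)$, with $0<\varepsilon<\kappa_q$, and $c^2/n\to\theta\in[0,\infty]$. Take $k=\lfloor\varepsilon\min(c,n/c)\rfloor$. Then $\kappa=\varepsilon\min(1,1/\theta)$ and $\lambda=\varepsilon\min(\theta,1)$. Since $\theta\ne\alpha/\beta$, we have $\alpha\kappa\ne\beta\lambda$, and $R$ does not tend to 1.

In (ii), $k/c\to\kappa$ implies $\beta\lambda=\alpha\kappa$. The statement follows by applying Theorem 1 along subsequences. □

## 6. Denser random graphs

When $kp\to\infty$, Lemma 3 no longer rules out cancellation in (9). The exponential rate nevertheless survives for most $n$.

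**Theorem 3.** *Let $q\ge2$ be fixed, $c\to\infty$, $k/c\to\kappa\in(\kappa_q,\infty)$ and $n_0/c\to\infty$. For every $\varepsilon>0$, all but $o(n_0)$ integers $n\in[n_0,2n_0]$ satisfy*

$$\big|c^{-1}\log|R|-\Phi(\kappa)\big|\le\varepsilon.$$

*Proof.* Fix $c$ and $k$, and substitute $n=c/p$ in the sum over diagrams that gives $R$. Then $F(p)=R/R_\infty$ is a real polynomial of degree at most $qk$, with $F(0)=1$.

By deletion and contraction, the coefficient of $n^{\nu-j}$ in $\chi_D$ is at most $\binom Mj$ in modulus. So for complex $p$,

$$|\chi_D(n)n^{-\nu}|\le(1+|p|/c)^N.$$

Apply Lemma 2 and (11) with $|n|$ in place of $n$ and with $\delta_m=\sum_{j\ge2}j^m|p|^{j-1}$. This gives $|F(p)|\le e^{Ck|p|}$ for all sufficiently small complex $p$. Put $r=c/n_0\to0$. Then $|F|\le e^{o(c)}$ on the disc $|p|\le2er$.

We now use Cartan's minimum modulus estimate [10, Ch. I, Theorem 11]. Suppose that $F$ is analytic and bounded by $B$ on this disc, that $F(0)=1$, and that $0<\eta<1$. Then

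$$\log|F(p)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log B$$

for $|p|\le r$, outside discs whose radii sum to at most $4\eta r$.

Since $\eta$ is arbitrary, the set of $p\in[r/2,r]$ with $|F(p)|<e^{-\varepsilon c/2}$ has measure $o(r)$. By the degree bound, it is a union of $O(k)$ intervals. Its image under $p\mapsto c/p$ therefore contains $o(n_0)+O(k)=o(n_0)$ integers. Theorem 2(b) completes the proof. □

## 7. Appendix. Pólya equation and the threshold

The function $\log u/(u-1)$ decreases from 1 to 0 on $(1,\infty)$, so $u(t)$ is well defined and smooth. Concavity of the logarithm gives $u\ge q/t$. The inequality $\log u>2(u-1)/(u+1)$ gives $S>0$.

It follows that $S/I\to\infty$ both as $t\to0$ and as $t\to1$. Hence both extrema in (7) are attained, $0<\kappa_q<\infty$, and $\Phi(\kappa)$ has the sign of $\kappa-\kappa_q$. If $t_*$ minimizes $S/I$, then $\Phi(\kappa)\ge(\kappa-\kappa_q)I(t_*)$. So the limiting rate $\max(0,\Phi)$ has a corner at $\kappa_q$, and in this sense the transition is of first order.

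Put

$$\phi(y)=y\log y-y+1-\frac\tau2(y-1)^2.$$

Then $S=H\phi(u)$ and $\phi'(u)=0$. Differentiation with respect to $t$ gives

$$S'(t)=\frac{S}{q-1}-\frac{H(u-1)^2}{2q}.\tag{22}$$

We end with an interpretation that is not used in the proofs. The second identity in (15) is the Pólya equation $H=\exp(qzH^{q-1})$ of [6, 7], with $z=2g$. Formally, $cH$ is the typical degree when the random graph is tilted by $\exp(gY/c^{q-1})$. Raising one degree to $cHy$ then costs $cH\phi(y)$, and $cS(t)$ is the height of this barrier. A hub pays this cost once, while replacing $g_*$ by $g$ gains a factor $e^{I(t)}$ for each chain. The threshold $\kappa_q$ is the first value of $k/c$ at which the gain covers the cost.

## References

[1] E. A. Bender, E. R. Canfield, B. D. McKay, The asymptotic number of labeled connected graphs with a given number of vertices and edges, *Random Structures Algorithms* **1** (1990) 127–169.

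[2] H. Döring, P. Eichelsbacher, Moderate deviations via cumulants, arXiv:1012.5027.

[3] V. Féray, P.-L. Méliot, A. Nikeghbali, Mod-phi convergence I: Normality zones and precise deviations, arXiv:1304.2934.

[4] S. Friedli, C.-E. Pfister, Non-analyticity and the van der Waals limit, arXiv:cond-mat/0302480.

[5] E.-M. Hainzl, É. de Panafieu, Tree walks and the spectrum of random graphs, arXiv:2405.08347.

[6] O. Khorunzhiy, On connected diagrams and cumulants of Erdős–Rényi matrix models, *Commun. Math. Phys.* **282** (2008) 209–238.

[7] O. Khorunzhiy, Enumeration of tree-type diagrams assembled from oriented chains of edges, arXiv:2207.00766 (revised version).

[8] O. Khorunzhiy, Limit theorems for walks and triangles on Erdős–Rényi random graphs with large interaction radius, arXiv:2407.11667.

[9] V. P. Leonov, A. N. Shiryaev, On a method of calculation of semi-invariants, *Theory Probab. Appl.* **4** (1959) 319–329.

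[10] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, American Mathematical Society, 1964.

[11] J. Spencer, Enumerating graphs and Brownian motion, *Comm. Pure Appl. Math.* **50** (1997) 291–294.
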